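# Single-actuator boundary control of singularly perturbed parabolic systems with absorption: the cubic is critical

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singularly perturbed (SP) parabolic systems with unstable or nonstandard fast dynamics were recently stabilized by two Neumann actuators, one for the slow state and one for the fast state. We ask whether the fast actuator is needed when the slow equation contains an absorption term $-|z|^{q-1}z$, $q>1$. We treat the one-dimensional system with constant nonzero couplings and open-loop inputs of unrestricted amplitude. The answer changes at the FitzHugh–Nagumo exponent $q=3$. For $1<q\le3$, the reachable sets with one and with two actuators have the same closure, and the slow actuator alone steers every state arbitrarily close to zero in any time. This holds for every value of the SP parameter $\varepsilon>0$, even if the linearization is not stabilizable. For $q>3$ both statements fail. If the fast dynamics is also unstable, the radius of the largest ball that can be steered towards zero is $O(\varepsilon^{(q-3)/(2q-2)})$. This order is exact when the slow eigenvalues are distinct.

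**Index Terms.** Distributed parameter systems, singularly perturbed systems, boundary control, controllability, critical exponent.

## I. Introduction

Singularly perturbed (SP) parabolic systems describe a slow species coupled to a rapidly diffusing one. Backstepping boundary controllers for stable fast dynamics were designed in [2], [3]. Wang and Fridman [1] treated unstable fast dynamics and also nonstandard systems, in which the limiting elliptic operator is not invertible. Their design uses a second Neumann actuator, which acts on the fast state.

It is natural to ask whether this actuator is indispensable. Suppose that the slow actuator holds some mass of the slow species in a thin boundary layer. The fast equation then has a source concentrated at the boundary, which is the same as a Neumann input. Whether such a layer can be held depends on the reaction term that the linear model discards. We therefore add the absorption $-|z|^{q-1}z$ to the plant of [1]. For $q=3$ this gives a FitzHugh–Nagumo system.

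Linear coupled parabolic systems with one boundary input lose controllability at spectral resonances [4] and may have a positive minimal control time [5]. Null controllability uniform in $\varepsilon$ was proved in [6] for distributed inputs and stable fast dynamics. For semilinear systems with one boundary input, the results known to us are local and rely on a controllable linearization [7], [8]. In other parabolic settings, nonlinear terms were shown to restore local controllability [9], [10].

For large data, absorption is usually an obstacle. The Keller–Osserman bound [11], [12] limits the effect of any input away from the actuator, and this prevents small-time global controllability of the scalar equation (see [13]). Such controllability was recently proved for the scalar cubic equation with the opposite, blow-up, sign [14].

The contributions of this paper are as follows.

- For $1<q\le3$, every state reachable with two actuators is a limit of states reachable in the same time with the slow one. No smallness or spectral condition is needed.
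- The slow actuator can steer every state arbitrarily close to zero in a given time if and only if $q\le3$. With two actuators this is possible for all $q>1$.
- For $q>3$ and unstable fast dynamics, some states of size $C\varepsilon^{(q-3)/(2q-2)}$ escape to infinity under every slow input. If the slow eigenvalues are distinct, all states of size $c\varepsilon^{(q-3)/(2q-2)}$ can be driven exponentially to zero. Nonstandard systems are included.

These results concern what inputs can achieve. Unlike [1], we do not design an output feedback.

Several ideas are borrowed. Simulating a missing input through the nonlinearity follows Agrachev and Sarychev [15], and the use of a large auxiliary trajectory follows Coron's return method [16]. Our oscillating layers resemble steady streaming in fluids [17]. The exponent $3$ is the one at which Brezis and Friedman [18] found that a Dirac initial mass is no longer admissible in one dimension. Appendix A uses the cone condition from the theory of inertial manifolds [19]. The shrinking in Section III is a form of peaking [20].

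*Notations:* $\|\cdot\|_r$ is the norm of $L^r(0,1)$, also for pairs of functions. We write $\mathcal X=C[0,1]^2$, $Q=(0,1)\times(0,T)$ and $d=1-x$, and $\delta_1$ is the Dirac mass at $x=1$. Let
$$p=\frac{2}{q-1},\qquad \kappa=\frac{1-p}{2}=\frac{q-3}{2(q-1)}.$$
The Neumann eigenvalues are $\lambda_n=(n-1)^2\pi^2$, with eigenfunctions $\phi_1=1$ and $\phi_n=\sqrt2\cos(\sqrt{\lambda_n}x)$, $n\ge2$. We set $b_n=\phi_n(1)$ and denote by $P_N$ the orthogonal projection on $\phi_1,\dots,\phi_N$. The letters $c,C$ denote positive constants that may change from line to line.

## II. Replacing the fast actuator

Subsection II-A collects comparison estimates. Subsection II-B reduces the problem to the construction of boundary layers, which are built in Subsection II-C for $q<3$ and in Subsection II-D for $q=3$. The main result is in Subsection II-E. Throughout this section $\varepsilon$ and $T$ are fixed.

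### A. Problem formulation and comparison estimates

Consider
$$
\begin{aligned}
z_t&=z_{xx}-\rho z+\alpha v-f(z),\qquad f(z)=|z|^{q-1}z,\\
\varepsilon v_t&=v_{xx}-\gamma v+\beta z,\\
z_x(0,t)&=v_x(0,t)=0,\quad z_x(1,t)=u_1(t),\quad v_x(1,t)=u_2(t),
\end{aligned}\tag{1}
$$
where $q>1$, $\varepsilon>0$, $\rho,\gamma,\alpha,\beta\in\mathbb R$ and $\alpha\beta\ne0$. The state is $X=(z,v)$, the initial state is $X_0=(z_0,v_0)\in\mathcal X$, and the inputs are locally bounded. The linearization of (1) is the plant of [1]. The fast dynamics is unstable if $\gamma<0$, and the system is nonstandard if $\gamma=-\lambda_n$ for some $n$.

For $a>b$ we have
$$f(a)-f(b)\ge2^{1-q}(a-b)^q,\qquad \frac{f(a)-f(b)}{a-b}\ge\frac{|a|^{q-1}+|b|^{q-1}}2.\tag{2}$$
Since $f$ is increasing, the modulus of the difference of two solutions is dominated by a solution of the linear system with couplings $|\alpha|,|\beta|$. The heat kernel is bounded by $C(1+t^{-1/2})$. Hence (1) has a unique global mild solution, and $X(T)\in\mathcal X$ depends continuously on the inputs in $L^3(0,T)$. Moreover, two solutions with the same boundary data on $(t,T)$ satisfy
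$$\|X(T)-X'(T)\|_\infty\le C(T-t)^{-1/2}\|X(t)-X'(t)\|_1.\tag{3}$$
Global existence and (3) also hold if $z(1,t)$ is prescribed instead of $z_x(1,t)$.

Let $\mathcal R_2(T,X_0)$ be the set of all states $X(T)$, and let $\mathcal R_1(T,X_0)$ be the subset obtained with $u_2\equiv0$. Closures are taken in $\mathcal X$.

**Lemma 1.** *Let $w\ge0$ be a bounded continuous subsolution of $w_t=w_{xx}-w^q$.*

*(a) If its domain is $(x_1,x_2)\times(t_0,t_1)$, then*
$$w\le C\big[(x-x_1)^{-p}+(x_2-x)^{-p}+(t-t_0)^{-p/2}\big].$$

*(b) If $q\ge3$, the domain is $Q$, $w_x(0,t)=0$ and $w(\cdot,0)=0$, then*
$$w\le\Sigma(x,t):=S(1-x,t)+S(1+x,t),\qquad S(y,t)=c_qy^{-p}\min\{1,12t/y^2\},$$
*where $c_q^{q-1}=p(p+1)$.*

*Proof.* Sums of nonnegative supersolutions are supersolutions. The functions $c_qy^{-p}$ and $((q-1)t)^{-p/2}$ are solutions, which gives (a).

In (b) we have $(p+2)(p+3)\le12$, so $S_t\ge S_{yy}$ for $y^2>12t$. At $y^2=12t$, $S$ is continuous and $S_y$ jumps downwards. Thus $S$ is a supersolution. Extend $w$ evenly, compare it with $\Sigma(x,t+\sigma)$, which is infinite at $x=\pm1$, and let $\sigma\to0$. ∎

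Integration gives
$$\|\Sigma(t)\|_1\le Ct^\kappa\quad(q>3),\qquad \|d\,\Sigma(t)\|_1\le C\sqrt t\quad(q=3).\tag{4}$$

### B. From approximate solutions to inputs

For a finite measure $\mu$ on $\overline Q$, let $\mathcal K\mu$ solve $\varepsilon w_t=w_{xx}-\gamma w+\mu$ with zero initial and Neumann data. The input $u_2$ acts as the measure $u_2\delta_1$. The heat kernel depends continuously in $L^1(Q)$ on its pole in $\overline Q$. Therefore
$$\mu_j\text{ bounded},\quad\mu_j\overset{*}{\rightharpoonup}0\quad\Longrightarrow\quad\mathcal K\mu_j\to0\text{ in }L^1(Q).\tag{5}$$

Fix a solution $\bar X=(\bar z,\bar v)$ of (1) with inputs $\bar u_1,\bar u_2$, where $\bar u_2=0$ on $[T_1,T]$ for some $T_1<T$.

**Lemma 2.** *Suppose that continuous functions $\hat z_j$ on $\overline Q$ satisfy:*

- *(A1) $\hat z_j(\cdot,0)=z_0$ and $\partial_x\hat z_j(0,t)=0$.*
- *(A2) Each residual $R_j=(\partial_t-\partial_{xx}+\rho)\hat z_j+f(\hat z_j)-\alpha\bar v$ is a bounded function, and $\iint_Qd\,|R_j|\to0$.*
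- *(A3) $\mathcal K[\beta(\hat z_j-\bar z)-\bar u_2\delta_1]\to0$ in $L^1(Q)$.*
- *(A4) $\hat z_j(1,t)=\bar z(1,t)$ for $t\ge T_1$, and $\hat z_j\to\bar z$ in $L^1((0,1)\times(T_1,T))$.*

*Then $\bar X(T)\in\overline{\mathcal R_1(T,X_0)}$.*

*Proof.* Choose $g_j\in C_c^\infty(0,T_1)$ within $1/j$ of $\hat z_j(1,\cdot)-\bar z(1,\cdot)$ in $L^1(0,T)$. Let $X_j=(z_j,v_j)$ solve (1) with $u_2=0$ and with the Dirichlet condition $z_j(1,t)=\bar z(1,t)+g_j(t)$. The function $z_j-\bar z$ solves a heat equation with bounded source, zero initial value and smooth boundary value. Its $x$-derivative is therefore bounded. Hence $X_j$ is generated by a bounded input $u_1$.

Put $w=z_j-\hat z_j$ and $\varphi=(1-x^2)/2\le d$. We test Kato's inequality for $|w|$ with $\varphi$ and drop the monotone term:
$$\frac{\mathrm d}{\mathrm dt}\|\varphi w\|_1+\|w\|_1\le|w(1,t)|+|\rho|\,\|\varphi w\|_1+|\alpha|\,\|v_j-\bar v\|_1+\|dR_j\|_1.$$
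By (A3), $v_j-\bar v=\beta\mathcal Kw+o(1)$ in $L^1(Q)$. Also $\|\mathcal Kw(t)\|_1\le C\int_0^t\|w\|_1$. Gronwall's inequality for $\|\varphi w(t)\|_1+\int_0^t\|w\|_1$ gives $w\to0$ and $v_j\to\bar v$ in $L^1(Q)$.

By (A4), $X_j\to\bar X$ in $L^1((0,1)\times(T_1,T))$. On $(T_1,T)$ the two solutions have the same boundary data. Averaging (3) over $t\in(T_1,(T_1+T)/2)$ gives $X_j(T)\to\bar X(T)$. ∎

### C. Oscillating layers for $1<q<3$

A rapidly oscillating input creates a thin layer, and the nonlinearity gives this layer a nonzero mean mass.

Let $\mathcal B$ be the space of continuous functions $F(\xi,\tau)$, $\xi\ge0$, that are $2\pi$-periodic in $\tau$ and have finite norm $\sup e^{\xi/2}|F|$. Write $\langle F\rangle$ for the mean in $\tau$, and define
$$\mathcal GF=-\int_\xi^\infty(y-\xi)\langle F\rangle(y)\,\mathrm dy+\frac1{2\pi}\int_0^\infty\!\!\int_0^{2\pi}H(\xi-y,\tau-s)F(y,s)\,\mathrm ds\,\mathrm dy,$$
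where
$$H(\xi,\tau)=\sum_{n\ne0}\frac{e^{in\tau-\sqrt{in}|\xi|}}{2\sqrt{in}}.$$
By Parseval's identity, $\|H(\xi,\cdot)\|_{L^1}\le Ce^{-|\xi|/\sqrt2}(1+|\ln|\xi||)^{1/2}$. Thus $\mathcal G$ is bounded on $\mathcal B$, and
$$(\partial_\tau-\partial_{\xi\xi})\mathcal GF=F,\qquad\int_0^\infty\langle\mathcal GF\rangle\,\mathrm d\xi=-\frac12\int_0^\infty\xi^2\langle F\rangle\,\mathrm d\xi.\tag{6}$$

For $\omega\in\mathbb C$ let
$$Z=\operatorname{Re}\big(e^{i\tau-\sqrt i\,\xi}+\omega e^{2i\tau-\sqrt{2i}\,\xi}\big),\qquad J=\frac12\int_0^\infty\xi^2\langle f(Z)\rangle\,\mathrm d\xi.$$
Then $Z\in\mathcal B$ and $Z_\tau=Z_{\xi\xi}$. The differential of $J$ at $\omega=0$ is
$$\omega\mapsto q\,\big\langle|\cos\tau|^{q-1}\cos2\tau\big\rangle\operatorname{Re}(\omega\nu^{-3}),\qquad\nu=1+\tfrac{q-1}{\sqrt2}+i(1-\sqrt2).$$
The mean in this formula is positive, because $|\cos\tau|^{q-1}$ is a strictly increasing function of $\cos2\tau$. We can therefore fix $\omega$ with $J\ne0$.

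**Lemma 3.** *Let $1<q<3$ and $\bar u_2=\beta Jf(a)$ with $a\in C_c^\infty(0,T_1)$. Then there are functions satisfying (A1)–(A4).*

*Proof.* Let $k\to\infty$ and $\eta=k^{1-3/q}$. Since $q<3$, we have $\eta\to0$. The map $F\mapsto f(F)$ is $C^1$ on $\mathcal B$ and Lipschitz on bounded sets. For large $k$, the contraction principle gives a solution $P(t)\in\mathcal B$ of
$$P=-\mathcal Gf(a(t)Z+\eta P).$$
It is bounded in $C^1([0,T];\mathcal B)$ uniformly in $k$ and vanishes where $a=0$. It converges uniformly to $-f(a)\mathcal Gf(Z)$.

Define
$$U(d,t)=k^{3/q}aZ-k^{3/q-2}(\dot a+\rho a)\,\mathcal GZ+kP,\tag{7}$$
where all profiles are evaluated at $(\xi,\tau)=(kd,k^2t)$. Set $\hat z=\bar z+U(1-x,t)+U(1+x,t)$. Then (A1) and (A4) hold. All contributions of the reflected term $U(1+x,t)$ are exponentially small in $k$, and we omit them below.

*Verification of (A2).* By (6), the terms of order $k^{3/q}$ cancel, and
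$$(\partial_t-\partial_{xx}+\rho)U=-f(k^{3/q}aZ+kP)+O(ke^{-kd/2}).$$
The middle term of (7) changes the value of $f$ by at most $Ck^{3(q-1)/q}k^{3/q-2}e^{-kd/2}=Cke^{-kd/2}$. Since $\bar z$ is bounded,
$$|f(\bar z+U)-f(\bar z)-f(U)|\le C\big(|U|^{q-1}+\min\{|U|,1\}\big).$$
Using $|U|\le Ck^{3/q}e^{-kd/2}$, we obtain
$$\iint_Qd\,|R|\le C\Big(k^{-1}+\eta+\iint_Q\min\{|U|,1\}\Big)\to0.$$

*Verification of (A3).* The term $kP$ is bounded in $L^1(Q)$. By (6) and averaging in $\tau$, it converges weakly-$*$ to $Jf(a)\delta_1=\beta^{-1}\bar u_2\delta_1$, so (5) applies. The middle term of (7) has $L^1$ norm $O(k^{3/q-3})$, which tends to zero since $q>1$.

For the first term, let $V$ be the periodic, exponentially decaying solution of $\varepsilon V_\tau-V_{\xi\xi}=Z$, $V_\xi(0,\tau)=0$. It is found by solving one ODE for each of the two harmonics. Up to an exponentially small error,
$$\mathcal K[k^{3/q}aZ]=k^{3/q-2}\big(aV-\mathcal K[(\varepsilon\dot a+\gamma a)V]\big).$$
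This also has $L^1$ norm $O(k^{3/q-3})$. ∎

### D. Pulses for $q=3$

For $q=3$ the parameter $\eta$ is no longer small. We use instead the steady profile $\sqrt2/d$, which has infinite mass but a finite first moment.

**Lemma 4.** *Let $q=3$ and $\bar u_2\in C_c(0,T_1)$. Then there are functions satisfying (A1)–(A4).*

*Proof.* Let $U[g]$ solve $U_t=U_{xx}-U^3$ with $U_x(0,t)=0$, $U(1,t)=g(t)$ and $U(\cdot,0)=0$. Fix $\chi\in C_c^\infty(0,1)$ with $\chi\ge0$ and $\chi=1$ on $[1/3,2/3]$. For large $j$ put $t_l=lT_1/j$, $h=j^{-8}$ and
$$g=\sum_{l=0}^{j-1}g_l,\qquad g_l(t)=M_l\,\chi\big((t-t_l)/h\big),\qquad U=U[g].$$

*Step 1: bounds independent of the amplitudes.* Lemma 1(b) gives $U[|g_l|](x,t_l+t)\le\Sigma(x,t)\le Ct/d^3$. For $t>h$ this function is below the linear heat flow started from $\Sigma(\cdot,h)$ with zero value at $x=1$. The kernel of that flow, with pole $y$ and elapsed time $s$, is at most $C(1-y)/s$. By (4),
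$$U[|g_l|](x,t_l+t)\le C\sqrt h/(t-h).$$
Use the first bound for $t\le2j^{-2}$ and the second afterwards. Since $|U|\le U[|g|]\le\sum_lU[|g_l|]$, we get
$$U[|g|]\le\frac C{jd^3}\ \text{ in }Q,\qquad U[|g|]\le\frac Cj\le1\ \text{ for }t=t_l\text{ and for }t\ge T_1.\tag{8}$$
In particular, on $[t_l,t_{l+1}]$ we have $U\ge-1$ if $M_l\ge0$, and $U\le1$ if $M_l\le0$.

*Step 2: choice of the amplitudes.* For $M_l>0$, the function $\underline U=\sqrt2/(d+\sqrt2/M_l)$ is a steady solution. It equals $M_l$ at $x=1$ and has $\underline U_x(0)>0$. By (2), $(\underline U-U)_+$ is a subsolution of $w_t=w_{xx}-w^3/4$. Comparison with a spatially constant solution gives
$$U\ge\underline U-\sqrt{2/(t-t_l-h/3)},\qquad h/3<t-t_l<2h/3.$$
Since $\|\underline U\|_1=\sqrt2\ln(1+M_l/\sqrt2)$, the integral $I_l=\int_{t_l}^{t_{l+1}}\!\int_0^1U$ tends to $+\infty$ with $M_l$. Symmetrically, it tends to $-\infty$ as $M_l\to-\infty$. It is continuous in $M_l$, so we can choose $M_0,M_1,\dots$ successively with
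$$\beta I_l=\int_{t_l}^{t_{l+1}}\bar u_2\,\mathrm dt.$$
The one-sided bounds of Step 1 give $\iint_Q|U|\le\sum_l|I_l|+2T\le C$. Together with (8), this yields
$$\beta U\overset{*}{\rightharpoonup}\bar u_2\delta_1,\qquad\iint_Qd\,|U|\to0.\tag{9}$$

*Step 3: the approximate solution.* Let $\hat z$ satisfy (A1) and
$$\hat z_t=\hat z_{xx}-\hat z^3+\alpha\bar v-\rho\bar z,\qquad\hat z(1,t)=\bar z(1,t)+g(t).$$
By (2) and comparison, $|\hat z-\bar z|\le2U[|g|]$, which gives (A4). The maximum principle gives $|\hat z-U|\le C$, because the sources and data of these two functions differ by amounts bounded independently of $j$.

Thus $\hat z-\bar z-U$ is uniformly bounded, and by (8) it tends to zero for $x<1$. It therefore tends to zero in $L^1(Q)$. Since $R=\rho(\hat z-\bar z)$, (A2) and (A3) follow from (9) and (5). ∎

### E. Main result

The following proposition is proved in Appendix A.

**Proposition 1.** *For every $q>1$, $T>0$ and $X_0\in\mathcal X$, we have $0\in\overline{\mathcal R_2(T,X_0)}$.*

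We also need a bound that holds for all slow inputs. Let $q>3$ and $z_0=0$. Let $E\ge0$ solve $E_t=E_{xx}-E^q+|\rho z|+|\alpha v|$ with zero initial and Neumann data. Lemma 1(b) applies to $(|z|-E)_+$, so $|z|\le\Sigma+E$. For $m(t)=\|E(t)\|_1$, (4) and Jensen's inequality give
$$\|z\|_1\le Ct^\kappa+m,\qquad\dot m\le-m^q+|\rho|(Ct^\kappa+m)+|\alpha|\,\|v\|_1,\qquad m(0)=0,\tag{10}$$
where $C$ depends only on $q$.

**Theorem 1.** *Consider (1) with $q>1$, $\alpha\beta\ne0$ and arbitrary $\rho,\gamma\in\mathbb R$, $\varepsilon>0$, $T>0$. The following are equivalent:*

1. *$q\le3$.*
2. *$\overline{\mathcal R_1(T,X_0)}=\overline{\mathcal R_2(T,X_0)}$ for all $X_0\in\mathcal X$.*
3. *$0\in\overline{\mathcal R_1(T,X_0)}$ for all $X_0\in\mathcal X$.*

*Proof.* The inputs $\bar u_2$ allowed in Lemmas 3 and 4 are dense in $L^3(0,T)$ when $T_1<T$ varies. Hence Lemma 2 gives 1)⇒2). Proposition 1 gives 2)⇒3).

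Now let $q>3$, $u_2=0$, $z_0=0$ and $v_0\equiv r>0$. With suprema over $[0,T]$, (10) and the fast equation give
$$\sup\|z\|_1\le C(1+\sup\|v\|_1)^{1/q},\qquad\sup\|v-re^{-\gamma t/\varepsilon}\|_1\le C\sup\|z\|_1,$$
where $C$ is independent of $r$ and $u_1$. Hence $\|v(T)-re^{-\gamma T/\varepsilon}\|_1\le C(1+r)^{1/q}$, and 3) fails for large $r$. ∎

## III. Strong absorption in the singular limit

In this section $u_2\equiv0$. Let $R(\varepsilon)$ be the supremum of those $r$ for which every $X_0$ with $\|X_0\|_\infty\le r$ can be steered arbitrarily close to zero, with no limit on the time. By Theorem 1, $R(\varepsilon)=\infty$ for $q\le3$.

We now take $q>3$, $\gamma<0$ and $\varepsilon$ small. Constants are independent of $\varepsilon$, the data and the input unless indicated.

### A. States that escape under every input

Let $z_0=0$, $v_0\equiv r\ge\varepsilon^\kappa$ and $\Lambda=|\gamma|/\varepsilon$. Consider the maximal interval $[0,t_*)$ on which $\|e^{-\Lambda t}v-r\|_1<r/2$. There $\|v\|_1\le2re^{\Lambda t}$, and also $t^\kappa\le Cre^{\Lambda t}$. Thus (10) gives $\dot m\le-m^q+|\rho|m+Cre^{\Lambda t}$. Dropping or keeping the term $-m^q$, we find
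$$m\le C\varepsilon re^{\Lambda t}\qquad\text{and}\qquad m\le C\big(1+(re^{\Lambda t})^{1/q}\big).$$
Use the first bound for times below $\sqrt\varepsilon$ and the second afterwards. Variation of constants in the fast equation gives
$$
\begin{aligned}
\|e^{-\Lambda t}v(t)-r\|_1&\le\frac{|\beta|}\varepsilon\int_0^te^{-\Lambda s}\big(Cs^\kappa+m(s)\big)\,\mathrm ds\\
&\le C\big(\varepsilon^\kappa+r\sqrt\varepsilon+(1+r)e^{-c/\sqrt\varepsilon}\big).
\end{aligned}
$$
If $r\ge C_*\varepsilon^\kappa$ with $C_*$ large, and $\varepsilon$ is small, the right side is at most $r/4$. Then $t_*=\infty$.

### B. States that can be driven to zero

For $\lambda_n+\gamma\ne0$, the slow eigenvalues are $\lambda_{s,n}=-\lambda_n-\rho+\alpha\beta/(\lambda_n+\gamma)$. They are distinct exactly when
$$(\lambda_n+\gamma)(\lambda_l+\gamma)\ne-\alpha\beta\qquad\text{for all }n\ne l.\tag{11}$$
Put $|X|_*=\|X\|_1+\sqrt\varepsilon\|z\|_\infty$. The next lemma is proved in Appendix B.

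**Lemma 5.** *Assume (11) and let $\varepsilon$ be small. There is an input $u_1(t)=\Psi(t)X_0$, linear in $X_0$, supported in $[0,1]$ and bounded by $C\|X_0\|_1/\varepsilon$, such that the solution $\Phi(t)X_0=(z,v)$ of the linearization of (1) satisfies*
$$\|z(t)\|_1+(t+\varepsilon)^{1/2}\|z(t)\|_\infty\le Ce^{-t}|X_0|_*\tag{12}$$
*and $\|\Phi(t)X_0\|_\infty\le C(\varepsilon)e^{-t}\|X_0\|_\infty$.*

Write $F=(f(z),0)$ and consider the Volterra equation
$$X(t)=\Phi(t)X_0-\int_0^t\Phi(t-s)F(s)\,\mathrm ds.\tag{13}$$
It has a unique maximal solution. By superposition, this solution solves (1) with the input
$$u_1(t)=\Psi(t)X_0-\int_0^t\Psi(t-s)F(s)\,\mathrm ds.$$

Let $\mathcal M(t)=\sup_{s\le t}e^s\big(\|z(s)\|_1+(s+\varepsilon)^{1/2}\|z(s)\|_\infty\big)$. For $s\le t$,
$$|F(s)|_*\le\mathcal M(t)^qe^{-qs}(s+\varepsilon)^{-(q-1)/2}.$$
Since $q>3$, splitting the integral at $s=t/2$ gives
$$\int_0^t\Big(\frac{t+\varepsilon}{t-s+\varepsilon}\Big)^{1/2}(s+\varepsilon)^{-(q-1)/2}\,\mathrm ds\le C\varepsilon^{-(q-3)/2}.$$
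Hence (12) and (13) imply
$$\mathcal M\le C\|X_0\|_\infty+C\varepsilon^{-(q-1)\kappa}\mathcal M^q.$$
If $\|X_0\|_\infty\le c_*\varepsilon^\kappa$ with $c_*$ small, continuity gives $\mathcal M\le2C\|X_0\|_\infty$ for all times. The solution is then global, $u_1$ is bounded, and (13) shows that $\|X(t)\|_\infty=O(e^{-t})$. We have proved the following.

**Theorem 2.** *Consider (1) with $q>3$, $\gamma<0$, $\alpha\beta\ne0$ and $u_2\equiv0$. There are $c_*,C_*,\varepsilon_*>0$ such that for $0<\varepsilon\le\varepsilon_*$:*

1. *If $z_0=0$ and $v_0\equiv r\ge C_*\varepsilon^\kappa$, then $\|v(t)\|_1\ge\frac r2e^{|\gamma|t/\varepsilon}$ for all $t\ge0$ and every input $u_1$.*
2. *If (11) holds and $\|X_0\|_\infty\le c_*\varepsilon^\kappa$, then some bounded input $u_1$ gives $\|X(t)\|_\infty=O(e^{-t})$.*

*In particular, under (11),*
$$c_*\,\varepsilon^{\frac{q-3}{2(q-1)}}\le R(\varepsilon)\le C_*\,\varepsilon^{\frac{q-3}{2(q-1)}}.$$

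**Remark 1.** For fixed small $\varepsilon$ and any $q>1$, (13) gives exponential decay for all sufficiently small $X_0$. Combined with Theorem 1, this shows that for $q\le3$, under (11), the slow actuator can drive every state exponentially to zero.

## IV. Examples

The first parameter set of [1] is $\alpha=-8$, $\beta=10$, $\rho=-3\pi$, $\gamma=-\pi^2$. It is nonstandard and has unstable fast dynamics. Condition (11) holds, since $80$ is not an integer multiple of $\pi^4$. With cubic absorption, $R(\varepsilon)=\infty$ for every $\varepsilon$. With quintic absorption, $R(\varepsilon)$ is of exact order $\varepsilon^{1/4}$, although two actuators still steer every state arbitrarily close to zero.

The second set of [1] is $\alpha=\pi$, $\beta=\pi(\pi-1)$, $\rho=-3\pi$, $\gamma=-\pi$. It has a double slow eigenvalue, so (11) fails. Theorem 1 and the first part of Theorem 2 still apply.

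Finally, take $\varepsilon=1$, $\rho=\gamma=-\pi^2$ and $\alpha=\beta=\pi^2/2$. The first two modes of the linearization share the eigenvalue $\pi^2/2$. By the Hautus test, the linearization cannot be stabilized by $u_1$. Nevertheless, for $1<q\le3$ the input $u_1$ steers every state of (1) arbitrarily close to zero. Thus Theorem 1 does not extend to the linear system.

## V. Conclusions

For the SP parabolic system with absorption of order $q>1$, the slow boundary actuator reproduces the effect of the fast one, to any accuracy, exactly when $q\le3$. For $q>3$, unstable fast dynamics and distinct slow eigenvalues, we found the exact order in $\varepsilon$ of the radius that the slow actuator can handle. Output-feedback realizations, amplitude bounds for the inputs of Theorem 1, and higher space dimensions remain to be studied.

## Appendix

### A. Proof of Proposition 1

We take $u_1=0$ and use $u_2$ to create a large, rapidly oscillating fast state. Through the absorption, this state erases the slow one. It then disappears by diffusion.

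Let $v^0$ be the solution of the fast equation with $\beta=0$ and the same data as $v$. Comparison with constants gives $\sup_Q|z|\le C(1+\sup_Q|v|)^{1/q}$. Also $\sup_Q|v-v^0|\le C\sup_Q|z|$. Hence
$$\sup_Q\big(|z|+|v-v^0|\big)\le C\big(1+\sup_Q|v^0|\big)^{1/q},\tag{14}$$
where $C$ is independent of $v_0$ and $u_2$.

Put
$$t_0=\frac T3,\qquad\sigma=\frac{t_0}{2\max\{1,\varepsilon\}},\qquad\theta=\frac{\varepsilon\sigma}2\Big(1-\frac1q\Big),$$
and fix an integer $L\ge2$ with $L^2\theta>\varepsilon\sigma$. For large $j\in\mathbb N$ let
$$k=j\pi,\quad N=Lj,\quad M=e^{\sigma k^2},\quad t_1=t_0+k^{-2},\quad t_2=t_0+\theta.$$

*Step 1: the auxiliary trajectory.* Let $X^*=(z^*,v^*)$ be the uncontrolled solution with $X^*(t_0)=(0,M\cos kx)$, extended evenly and periodically in $x$. Since $f$ is odd, $X^*$ is odd about every zero of $\cos kx$. It therefore contains only spatial frequencies $\ge k$. The energy estimate gives $\|X^*(2t_0)\|_2\le CMe^{-2\sigma k^2}\to0$. By (3), $X^*(T)\to0$ in $\mathcal X$.

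Apply (14) to $X^*$. On $[t_0,t_2]$ we have $z^*=O(M^{1/q})$ and $v^*=A(t)\cos kx+O(M^{1/q})$, where $A(t)\ge cM^{(1+1/q)/2}$. Set $B=M^{1/q^2}$. Where $|\cos kx|\ge1/k$, the source $\alpha v^*-\rho z^*$ then has the sign of $\alpha\cos kx$ and modulus at least $f(B)$.

By (2), Lemma 1(a) applies on each such interval to $(B\mp z^*)_+/2$. Since $B$ is exponentially large in $k$, we get $|z^*|\ge B/2$ for $t\in[t_1,t_2]$ at all points farther than $3k^{-2}$ from the zeros of $\cos kx$.

If $I$ is one of the excluded intervals and $I'$ is an adjacent interval of the same length, then $\int_Iw^2\le2\int_{I'}w^2+Ck^{-4}\int_{I\cup I'}w_x^2$. Consequently, for $t\in[t_1,t_2]$,
$$\int_0^1\big(w_x^2+\tfrac12|z^*|^{q-1}w^2\big)\,\mathrm dx\ge ck^4\|w\|_2^2,\qquad w\in H^1(0,1).\tag{15}$$

*Step 2: a family of inputs.* We use the following result [21], [4]. If $0<\mu_1<\mu_2<\cdots$, $\inf(\mu_{n+1}-\mu_n)>0$ and $\sum1/\mu_n<\infty$, then on any interval $(0,t')$ the functions $e^{-\mu_nt}$ have a biorthogonal family with $L^2$ norms at most $e^{o(\mu_n)}$.

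After a shift of the exponents, this applies to $\mu_n=(\lambda_n+\gamma)/\varepsilon$. Take $t'=t_0/2$, convolve with the indicator of $(0,t')$ and renormalize. This gives a biorthogonal family on $(0,t_0)$ with the same bound in $L^\infty$.

Hence, for $y\in\operatorname{ran}P_N$ with $\|y\|_2\le M$, there is an input $u_2$ supported in $[0,t_0]$ that steers the fast equation with $\beta=0$ from zero to $M\cos kx+y$ at time $t_0$. It is affine in $y$ and bounded by $Me^{o(k^2)}$.

Apply this input to (1), and write $(w,\tilde v)=X-X^*$. By (14), uniformly in $y$,
$$w(t_1)=o(M),\qquad\tilde v(t_1)=Dy+o(M),\tag{16}$$
where $D=\operatorname{diag}\{e^{-\mu_n/k^2}\}_{n\le N}$ has entries between $c$ and $C$.

*Step 3: choice of $y$.* Let
$$E_-=\varepsilon\|P_N\tilde v\|_2^2,\qquad E_+=\|w\|_2^2+\varepsilon\|\tilde v-P_N\tilde v\|_2^2.$$
For large $k$ we have $ck^4\ge\lambda_{N+1}/\varepsilon=L^2k^2/\varepsilon$. By (2) and (15), on $[t_1,t_2]$,
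$$\tfrac12\dot E_-\ge-\tfrac{\lambda_N}\varepsilon E_--C(E_-+E_+),\qquad\tfrac12\dot E_+\le-\tfrac{\lambda_{N+1}}\varepsilon E_++C(E_-+E_+).$$
Since $\lambda_{N+1}-\lambda_N\to\infty$, the function $e^{(\lambda_N+\lambda_{N+1})t/\varepsilon}(E_--E_+)$ is nondecreasing there.

If $\|y\|_2=M$, this function is positive at $t_1$ by (16). Hence $P_N\tilde v(t)\ne0$ on $[t_1,t_2]$. By (16), the map $y\mapsto P_N\tilde v(t_1)$ has Brouwer degree one on the ball $\|y\|_2\le M$. By homotopy in $t$, some $y$ gives $E_-(t_2)=0$.

For this $y$, monotonicity gives $E_-\le E_+$ on $[t_1,t_2]$. Therefore
$$E_+(t_2)\le CM^2e^{-2L^2k^2\theta/\varepsilon}\to0.$$
By (3), $X(T)-X^*(T)\to0$ in $\mathcal X$. Thus $X(T)\to0$. ∎

### B. Proof of Lemma 5

The Fourier coefficients of the linearization satisfy
$$\dot z_n=-(\lambda_n+\rho)z_n+\alpha v_n+b_nu_1,\qquad\varepsilon\dot v_n=-(\lambda_n+\gamma)v_n+\beta z_n.$$
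If $s$ is a root of $(s+\lambda_n+\rho)(\varepsilon s+\lambda_n+\gamma)=\alpha\beta$, then
$$\zeta_s=z_n+\varepsilon\beta^{-1}(s+\lambda_n+\rho)v_n\qquad\text{satisfies}\qquad\dot\zeta_s=s\zeta_s+b_nu_1.$$
Fix a large $N$, independent of $\varepsilon\le1$, such that $\lambda_n+\min\{\rho,\gamma\}\ge\lambda_n/2+2$ for $n>N$.

*Modes $n\le N$.* If $\lambda_n+\gamma\ne0$, the roots are $\lambda_{s,n}+O(\varepsilon)$ and $-(\lambda_n+\gamma)/\varepsilon+O(1)$. If $\lambda_n+\gamma=0$, they are $\pm\sqrt{\alpha\beta/\varepsilon}+O(1)$. In all cases $|\zeta_s(0)|\le C\|X_0\|_1$.

Discard the roots whose real parts tend to $-\infty$. The others satisfy $\operatorname{Re}s\ge-C$ and form at most three groups, with time scales $h=1,\sqrt\varepsilon,\varepsilon$. Within each group the numbers $hs$ have distinct limits. For $h=1$ this is (11).

For each group choose smooth functions $\psi_s$ on $[0,1]$, independent of $\varepsilon$, biorthogonal to the limits of $e^{-hst}$. Extend them by zero. We look for
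$$u_1(t)=\sum_sc_s\,h^{-1}\psi_s(t/h)\qquad\text{with}\qquad\zeta_s(0)+b_n\int_0^1e^{-st}u_1\,\mathrm dt=0$$
for all retained roots.

The matrix of this linear system has bounded entries $\int_0^1e^{-hs't}\psi_s\,\mathrm dt$. Its diagonal blocks tend to the identity. Entries with $s'$ in a faster group than $s$ tend to zero, by integration by parts. The matrix is therefore uniformly invertible, and $|c_s|\le C\|X_0\|_1$. The conditions are invariant under complex conjugation, so we may take the real part of $u_1$. Then
$$\|u_1\|_{L^1}\le C\|X_0\|_1,\qquad\|u_1\|_{L^\infty}\le C\|X_0\|_1/\varepsilon.$$

For retained roots, $\zeta_s(t)=-b_n\int_t^\infty e^{s(t-t')}u_1(t')\,\mathrm dt'$, which vanishes for $t\ge1$. For discarded roots we integrate forward in time. In both cases $|\zeta_s(t)|\le Ce^{-2t}\|X_0\|_1$.

The two roots of each mode satisfy $|s_1-s_2|\ge c(1+|s_1|+|s_2|)$. Hence $z_n$ is a combination of $\zeta_{s_1},\zeta_{s_2}$ with bounded coefficients, and it obeys the same bound. So does $v_n$, with a constant $C(\varepsilon)$.

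*Modes $n>N$.* Let $z^0$ solve the linear slow equation with $\alpha=0$ and the same $z_0,u_1$. Write $[y]=\sup e^{2t}|y(t)|$, over any finite horizon. Variation of constants gives
$$[z_n^0]\le C\|X_0\|_1,\qquad[v_n]\le|v_n(0)|+\frac{2|\beta|}{\lambda_n}[z_n],\qquad[z_n-z_n^0]\le\frac{2|\alpha|}{\lambda_n}[v_n].$$
For large $N$ it follows that $[v_n]\le C\|X_0\|_1$ and $[z_n-z_n^0]\le C\|X_0\|_1/\lambda_n$. The last bound is summable in $n$.

*Conclusion.* For $t\ge2$ and $n>N$ we have $|z_n^0(t)|\le Ce^{-2t-\lambda_n/2}\|X_0\|_1$. Summing over all modes gives $\|z(t)\|_\infty\le Ce^{-2t}\|X_0\|_1$.

For $t\le2$, summation gives $\|z-z^0\|_\infty\le C\|X_0\|_1$. Moreover, $z^0$ satisfies (12) on $[0,2]$, by the heat kernel bounds and
$$\frac1h\int_0^{\min\{t,h\}}(t-t')^{-1/2}\,\mathrm dt'\le C(t+h)^{-1/2}\le C(t+\varepsilon)^{-1/2}.$$
This proves (12). The bound on $\|v(t)\|_\infty$ follows from the bounds on $v_n$ and $z$ by solving the fast equation over a time interval of length at most one. ∎
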